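# A Nearly Exponential Lower Bound for Deterministic First-Order Rules in the Smallest-Face Extreme Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extreme point algorithm of Zhang and Liu locally minimizes a convex function under linear complementarity constraints. Each of its subproblems is posed on a face containing the iterate and one more extreme point, and it is finite because no face is used twice. We show that, when the smallest such face is taken, this count is nearly tight for every deterministic first-order rule for choosing the extreme point. Such a rule learns the objective only from the iterates and from a bounded, but arbitrarily large, number of function and gradient evaluations per iteration. For each rule we construct a smooth strongly convex objective, with no bound on its condition number, on which the algorithm takes $2^{\Omega(n/\log^3 n)}$ iterations from a prescribed starting point. The feasible set is a simplex with $n+2$ vertices, so $2^{n+2}$ is an upper bound. A randomized rule of the Kalai–Gärtner type needs only $2^{O(\sqrt n)}$ expected iterations on these problems.

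**Key words:** Linear complementarity constraints, Extreme point, Active-set method, Oracle complexity, Lower bound

## 1. Introduction

Mathematical programs with linear complementarity constraints (MPLCC) are a basic class of programs with equilibrium constraints [12]. Their feasible sets are unions of faces of a polyhedron, which makes pivoting methods natural. For a concave objective one can move from one extreme point to another [19]. Zhang and Liu [21] extended this approach to convex objectives. Their algorithm selects an extreme point that gives descent and minimizes over a face containing it and the iterate. Their convergence theorem bounds the number of iterations by the number of faces, whereas the runs they report take at most 75 iterations. Since the selection is left open, one may hope that a good rule gives a much better bound, at least when the feasible set is convex.

On a simplex the algorithm is closely related to Wolfe's method [20], and several lower bounds are known for methods of this kind. Exponential bounds for particular rules were proved for Wolfe's method [3, 6] and for abstract cubes [18]. Disser, Loho, Maat and Mosis [4] obtained superpolynomial bounds on linear programs for classes of rules that use only rankings and limited memory. The exponential bounds in [1, 5] hold for all rules of the active-set method, but the problems there are not convex minimization problems.

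For arbitrary deterministic algorithms, Schurr and Szabó [17] proved an almost quadratic bound on acyclic unique sink orientations. Gärtner [7] proved an exponential deterministic bound for abstract optimization problems. His oracle, however, may return any improving solution, while here the rule chooses a subproblem and receives its exact minimizer. To our knowledge, no published superpolynomial bound covers all deterministic rules for convex minimization. On the positive side, randomization gives subexponential bounds [7, 10, 13].

We consider rules that may use unlimited time and memory, and any fixed number of function and gradient evaluations per iteration at arbitrary points. The feasible set is a simplex with $n+2$ vertices. If the smallest face is used, as in [21, Section 5], then every deterministic rule needs
$$2^{\Omega(n/\log^3 n)}$$
iterations from a prescribed starting point for some smooth strongly convex objective. The worst-case number of iterations of each such rule is therefore $2^{n^{1-o(1)}}$. If the dimension of the face may grow by $b=o(n/\log^2 n)$ in one iteration, the exponent becomes $\Omega(n/((b+\log n)\log^2 n))$. The objective depends on the rule, is not quadratic, and may be very ill-conditioned.

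We also adapt the method of [7, 10] to obtain a randomized smallest-face rule with $2^{O(\sqrt n)}$ expected iterations on these problems. That bound therefore cannot be derandomized in this model.

Section 2 describes the algorithm and the rules. Section 3 reduces the lower bound to a game on subsets, and Section 4 constructs a long strategy for that game. Section 5 treats the randomized rule, and Section 6 contains concluding remarks.

## 2. Preliminaries

With $z=(x,y)$, we write an MPLCC as
$$\min F(z)\quad\text{s.t.}\quad Az\le\alpha,\quad y\ge0,\quad Mz+\beta\ge0,\quad y^T(Mz+\beta)=0,$$
where $F$ is convex and continuously differentiable. Let $\mathcal F$ be the feasible set, $D$ the polyhedron defined by the inequalities, and $S(z)$ the smallest face of $D$ containing $z$. Throughout, $D$ is bounded. There are then no extreme directions to examine, and Algorithm 3.1 of [21] takes the following form.

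ALGORITHM 2.1.

*Step 0.* Start from a point $z^0\in\mathcal F$ that minimizes $F$ on $S(z^0)$. Put $i=0$.

*Step 1.* Choose an extreme point $\tilde z$ of $S(z^i)$. Choose an extreme point $\bar z\in\mathcal F$ adjacent to $\tilde z$ in $D$ such that

(a) $F(\bar z)<F(z^i)$, or

(b) $\nabla F(z^i)^T(\bar z-z^i)<0$ and $\frac12(z^i+\bar z)\in\mathcal F$.

Stop if there is no such $\bar z$.

*Step 2.* If (a) holds, put $z^{i+1}=\bar z$. Otherwise choose a face $G$ of $D$ with $\{z^i,\bar z\}\subseteq G\subseteq\mathcal F$, and let $z^{i+1}$ minimize $F$ on $G$. Increase $i$ by one and return to Step 1.

Every iterate minimizes $F$ on its own smallest face, and the values decrease strictly. Hence the faces $S(z^i)$ are distinct.

A *rule* makes the choices of $\tilde z$, $\bar z$ and $G$. It has *width* $b$, where $b$ is a positive integer, if always $\dim G\le\dim S(z^i)+b$. On a simplex, a rule that takes the smallest possible $G$ has width one. Some limit on the width is needed for a lower bound, since otherwise one could take $G=\mathcal F$ whenever $\mathcal F$ is a face.

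DEFINITION 2.1. A rule is a *deterministic first-order rule* if the following holds for some finite $Q$ depending only on the constraints. In each iteration the rule evaluates $F$ and $\nabla F$ at no more than $Q$ points, feasible or not. These points and all its choices are determined by the constraints, the iterates so far, and the results of earlier evaluations.

The rule is assumed to apply to every smooth strongly convex objective. The subproblem in Step 2 is solved exactly and free of charge, and only its solution is revealed.

We also need two facts about families of sets. Let $V=\{1,\dots,n\}$ with $n\ge2$. All logarithms have base two. A family $\mathcal U\subseteq2^V$ is an *up-set* if it contains every superset of each of its members. Its *cost* on $P\subseteq V$ is
$$\gamma(\mathcal U,P)=-\log\frac{|\mathcal U\cap2^P|}{2^{|P|}}.$$
Thus a uniformly random subset of $P$ belongs to $\mathcal U$ with probability $2^{-\gamma(\mathcal U,P)}$. The Harris–Kleitman correlation inequality reads as follows.

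LEMMA 2.1 [8, 11]. *For all up-sets $\mathcal U,\mathcal U'$ and all $P\subseteq V$,*
$$\gamma(\mathcal U\cap\mathcal U',P)\le\gamma(\mathcal U,P)+\gamma(\mathcal U',P).$$

For $\mathcal X\subseteq2^V$, let $\mathcal N(\mathcal X)$ be the up-set of all sets contained in no member of $\mathcal X$.

LEMMA 2.2. *If $2|\mathcal X|\le2^\Delta$ and $|P\setminus X|\ge\Delta$ for every $X\in\mathcal X$, then $\gamma(\mathcal N(\mathcal X),P)\le1$. In particular, $\gamma(\mathcal N(\{X\}),P)\le1$ whenever $P\not\subseteq X$.*

*Proof.* A random subset of $P$ lies in a given $X\in\mathcal X$ with probability at most $2^{-\Delta}$. So it lies in some member of $\mathcal X$ with probability at most $1/2$. □

## 3. A Game on the Faces of a Simplex

Let $x=(x_0,x_1,\dots,x_n)\in\mathbb R^{n+1}$ and $y\in\mathbb R$, and consider the MPLCC
$$\begin{aligned}\min\quad&f(x)+y^2\\ \text{s.t.}\quad&x\ge0,\quad x_0+\dots+x_n+y\le n+2,\\ &y\ge0,\quad1+y\ge0,\quad y(1+y)=0.\end{aligned}\tag{3.1}$$
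Here $D$ is a simplex and $\mathcal F$ is its facet $y=0$. At every feasible point the complementarity is strict and the active inequalities have linearly independent gradients. We omit $y$ and identify $\mathcal F$ with
$$\Sigma=\{x\ge0\mid x_0+\dots+x_n\le n+2\}.$$
For $B\subseteq V$, let $\Sigma(B)$ be the face on which $x_j=0$ for all $j\in V\setminus B$. It has dimension $|B|+1$. We write $\mathbf 1_B\in\mathbb R^n$ for the indicator vector of $B$, and $e_0,\dots,e_n$ for the unit vectors of $\mathbb R^{n+1}$.

The *$(n,b)$-game* is played by a chooser and an adversary. Initially $B_0=T_0=\emptyset$. In move $i\ge1$, the chooser names $T_i\subseteq V$ with
$$B_{i-1}\subseteq T_i,\qquad|T_i\setminus B_{i-1}|\le b,\qquad T_i\not\subseteq T_{i-1}.\tag{3.2}$$
The adversary replies with a set $B_i$ such that
$$B_i\subseteq T_i,\qquad B_i\not\subseteq T_s\quad\text{for all }s<i.\tag{3.3}$$
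The reply $B_i=T_i$ is always legal, by (3.2) and the legality of $B_{i-1}$. The game ends when $T_i=V$. The adversary *survives $L$ moves* if $T_i\ne V$ for all $i\le L$.

EXAMPLE 3.1. Let $n=3$ and $b=1$. Up to renaming, $T_1=B_1=\{1\}$ and $T_2=\{1,2\}$. The reply $B_2=\{2\}$ forces $T_3=\{2,3\}$, and the reply $B_3=\{3\}$ forces $T_4=\{1,3\}$. So the adversary survives four moves. Without deleting elements it would survive only two.

We turn a strategy for the adversary into an objective function by a resisting oracle argument [14]. The continuous coordinate $x_0$ hides the adversary's future replies from the evaluations. A similar use of continuous variables occurs in lower bounds for mixed-integer problems [2].

A *record* is a finite list of triples $(p_r,\varphi_r,g_r)$, each consisting of a point, a value and a gradient. Put $\ell_r(x)=\varphi_r+g_r^T(x-p_r)$. The record is *consistent* if $\ell_r(p_s)<\varphi_s$ whenever $r\ne s$.

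LEMMA 3.1. *Every nonempty consistent record has a strongly convex $C^\infty$ interpolant $f:\mathbb R^{n+1}\to\mathbb R$, that is, one with $f(p_r)=\varphi_r$ and $\nabla f(p_r)=g_r$ for all $r$.*

*Proof.* Take $\eta>0$ so small that $\ell_r(p_s)+\eta\|p_s-p_r\|^2<\varphi_s$ for $r\ne s$. The function
$$\psi(x)=\max_r\{\ell_r(x)+\eta\|x-p_r\|^2-\eta\|x\|^2\}$$
is a maximum of affine functions, and near $p_r$ it equals the $r$-th of them. Convolve $\psi$ with a smooth even probability density of sufficiently small support. The result is smooth and convex, and it agrees with $\psi$ near every $p_r$. Adding $\eta\|x\|^2$ gives $f$. □

A record is *open for* a family $\mathcal Z\subseteq2^V$ if there are real numbers $u$ and $\theta$ such that
$$\theta<\varphi_r\quad\text{and}\quad\ell_r(u,\mathbf 1_B)<\theta\qquad\text{for all }r\text{ and all }B\in\mathcal Z.\tag{3.4}$$
These finitely many strict inequalities persist under small changes of $u$ and $\theta$.

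LEMMA 3.2. *Let a nonempty consistent record be open for $\mathcal Z$, with $u$ and $\theta$ as in (3.4).*

*(i) At any point $w$ not yet recorded, a triple can be added so that the record stays consistent and open for $\mathcal Z$.*

*(ii) Let $B\in\mathcal Z$ and $B\subseteq T\ne V$. For small $\varepsilon>0$, adding the triple*
$$p=(u,\mathbf 1_B),\qquad\varphi=\theta,\qquad g=\varepsilon\left(0,\ \tfrac1n\mathbf 1_{T\setminus B}-\mathbf 1_{V\setminus T}\right)\tag{3.5}$$
*gives a consistent record that is open for $\mathcal Z\setminus2^T$.*

*Proof.* In each case $\ell$ denotes the affine function of the new triple.

(i) After a perturbation we may assume that $u\ne w_0$ and $\theta\ne\max_r\ell_r(w)$.

Suppose first that the maximum is less than $\theta$. Add $(w,\theta,\varepsilon(w_0-u)e_0)$. As $\varepsilon\to0$, the function $\ell$ tends to the constant $\theta$, so the record is consistent for small $\varepsilon>0$. Moreover,
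$$\ell(u,\mathbf 1_B)=\theta-\varepsilon(w_0-u)^2<\theta\quad\text{for every }B.$$
Hence (3.4) holds with a slightly smaller $\theta$.

Suppose next that the maximum exceeds $\theta$ and is attained by $\ell_s$. Record at $w$ the value and gradient of $\ell_s(x)+\varepsilon\|x-p_s\|^2$. The new value exceeds $\theta$ and every $\ell_r(w)$. Also,
$$\ell(p_s)=\varphi_s-\varepsilon\|w-p_s\|^2<\varphi_s.$$
The other inequalities required of $\ell$ hold strictly for $\ell_s$, so they hold for $\ell$ when $\varepsilon$ is small.

(ii) We have $\ell_r(p)<\theta<\varphi_r$ for all $r$, so the record is consistent for small $\varepsilon$. If $B'\not\subseteq T$, then
$$\ell(u,\mathbf 1_{B'})\le\theta+\varepsilon(|T|/n-1)<\theta.$$
Again (3.4) holds with a slightly smaller $\theta$. □

THEOREM 3.1. *Suppose that the adversary has a strategy that survives $L$ moves of the $(n,b)$-game. Then for every deterministic first-order rule of width $b$ there is a strongly convex $C^\infty$ function $f$ such that $x^0=e_0$ is a valid starting point for (3.1), and Algorithm 2.1 makes more than $L$ iterations from it.*

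*Proof.* Begin with the triples $(0,1,-e_0)$ and $(2e_0,1,e_0)$. This record is consistent, and it is open for $2^V$ with $u=1$ and $\theta=1/2$. The two triples have two consequences. First, every convex interpolant satisfies $f(x)\ge|x_0-1|$, so $f\ge1$ at all extreme points of $\Sigma$. Second, whenever $\mathcal Z\ne\emptyset$, (3.4) forces $|u-1|<\theta<1$. So $(u,\mathbf 1_B)$ lies in the relative interior of $\Sigma(B)$.

Apply Lemma 3.2(ii) with $B=T=\emptyset$. This records $x^0=e_0$ as the minimizer on $\Sigma(\emptyset)=S(x^0)$. We now run the rule and extend the record, maintaining three properties after $i$ iterations:

1. The record is consistent and open for $\mathcal N(\{T_0,\dots,T_i\})$.
2. The iterate $x^i$ has a triple (3.5) with $B=B_i$, $T=T_i$ and $\varphi<1$.
3. Every strongly convex smooth interpolant produces the run constructed so far.

By property 3 and Lemma 3.1, the next action of the rule is well defined. We answer each evaluation from the record, using Lemma 3.2(i) at new points. After at most $Q$ evaluations the rule makes its choices.

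Condition (a) of Step 1 fails at every extreme point of $\Sigma$, because $f(x^i)<1$. By (3.5), we have $\nabla f(x^i)^Tx^i=0$, so condition (b) holds exactly at the points $(n+2)e_j$ with $j\in V\setminus T_i$. Any two extreme points of $\Sigma$ are adjacent. Hence the algorithm does not stop while $T_i\ne V$.

The faces of $\Sigma$ containing $x^i$ are the $\Sigma(T)$ with $T\supseteq B_i$. The rule therefore chooses a face $\Sigma(T_{i+1})$ with $T_{i+1}$ a legal move in (3.2).

If $i<L$, then $T_{i+1}\ne V$. Let $B_{i+1}$ be the adversary's reply. By (3.3), Lemma 3.2(ii) applies to $B_{i+1}$ and $T_{i+1}$. Call the new point $x^{i+1}$. Its gradient $g$ satisfies $g^T(x-x^{i+1})\ge0$ on $\Sigma(T_{i+1})$. So $x^{i+1}$ is the unique minimizer on this face of every strongly convex smooth interpolant, and the three properties are preserved.

After $L$ iterations, fix $f$ by Lemma 3.1. Since $T_L\ne V$, at least one more iteration follows. □

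## 4. The Lower Bound

The adversary will usually reply $B_i=T_i$, so that the sets grow. At selected sets, called *peaks*, it falls back to a small subset contained in no earlier peak. To be sure that one exists, it maintains an up-set of low cost that excludes all earlier peaks.

The difficulty is that the chooser decides which elements return, and can withhold those on which the up-set depends. The first lemma limits this damage. Its pruning argument is a form of the closure operation used in monotone circuit complexity [15, 16].

LEMMA 4.1. *Let $\mathcal U$ be an up-set with $\gamma(\mathcal U,P)\le c<\infty$. Then there is an up-set $\mathcal K\subseteq\mathcal U$ with $P\in\mathcal K$ such that*
$$\gamma(\mathcal K,X)\le c+1+|P\setminus X|\log n\qquad\text{for every }X\in\mathcal K.$$

*Proof.* Start with $\mathcal A=\mathcal U\cap2^P$, and let $\mu\ge2^{|P|-c}$ be its initial size. While some $Y\in\mathcal A$ with $Y\ne P$ satisfies
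$$|\mathcal A\cap2^Y|<\frac\mu2(2n)^{-|P\setminus Y|},\tag{4.1}$$
delete all subsets of $Y$ from $\mathcal A$. Each $Y$ is used at most once, so the number of deleted sets is at most
$$\frac\mu2\sum_{j\ge1}n^j(2n)^{-j}=\frac\mu2.$$
The final family $\mathcal A$ has at least $\mu/2$ members and is closed upwards within $2^P$. So it contains $P$, and (4.1) fails for every $Y\in\mathcal A$, including $Y=P$.

Put $\mathcal K=\{X\subseteq V\mid X\cap P\in\mathcal A\}$. This is an up-set contained in $\mathcal U$. For $X\in\mathcal K$, let $Y=X\cap P$ and $j=|P\setminus X|$. Then
$$\frac{|\mathcal K\cap2^X|}{2^{|X|}}=\frac{|\mathcal A\cap2^Y|}{2^{|P|-j}}\ge2^{-c-1}n^{-j}.\qquad\square$$

We next describe strategies in a form that can be composed. Fix $n$ and $b$. A *chain* is a strictly increasing sequence of subsets of $V$ that starts with a set of size at most $3n/4$, gains at most $b$ elements at each step, and ends with $V$.

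A *schedule* works in rounds. In round $t$ it is shown the members of a chain in order. It selects one of them as the peak $P_t$, without seeing the later ones, and then announces an up-set $\mathcal U_t$. The chains may depend on its earlier actions. They are *admissible* if, for each $t\ge2$, all members of the chain in round $t$ belong to
$$\mathcal U_{t-1}\cap\mathcal N(\{P_{t-1}\}).$$
The *diameter* after round $t$ is $d_t=\max_{r,s\le t}|P_r\setminus P_s|$.

DEFINITION 4.1. The quadruple $(N,R,c,a)$ is *achievable* if for every integer $h$ with $3n/4\le h<n-R$ there is a schedule that, for admissible chains and all $t\le N$, satisfies

(S1) $h\le|P_t|\le h+R$;

(S2) $P_s\notin\mathcal U_t$ for all $s<t$;

(S3) $\gamma(\mathcal U_t,P_t)\le c+a\,d_t\log n$.

We call $h$ the *base* of the schedule.

The next lemma squares the number of rounds, but it increases the coefficient $a$.

LEMMA 4.2. *Let $(N,R,c,a)$ be achievable with $N\ge2$, and let $\Delta\ge\log(2N^2)$ be an integer. Then $(N^2,\ 2R+\Delta,\ 2c+3,\ 2a+1)$ is achievable.*

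*Proof.* Given the base $h$, take an *outer* schedule with base $h+R+\Delta$ and an *inner* schedule with base $h$, both with parameters $(N,R,c,a)$. Divide the $N^2$ rounds into $N$ phases. Each phase consists of the next round of the outer schedule, followed by $N-1$ rounds of a new copy of the inner schedule.

Suppose that the outer schedule selects $P$ and announces $\mathcal U^{\rm out}$. Let $\mathcal X$ be the family of all earlier inner peaks. There are fewer than $N^2$ of them, and each has size at most $|P|-\Delta$. By Lemmas 2.1 and 2.2,
$$\gamma(\mathcal U^{\rm out}\cap\mathcal N(\mathcal X),P)\le c+1+a\,d_t\log n.$$
Apply Lemma 4.1 to this intersection and announce the resulting up-set $\mathcal K$. In each later round of the phase, if the inner copy announces $\mathcal U^{\rm in}$, announce
$$\mathcal K\cap\mathcal N(\{P\})\cap\mathcal U^{\rm in}.$$

By admissibility, all chains after the selection of $P$, up to and including that of the next outer round, lie in $\mathcal K\cap\mathcal N(\{P\})$. Since $\mathcal K\subseteq\mathcal U^{\rm out}$, the outer schedule receives admissible chains. Each inner copy runs in consecutive rounds, and our announcements are contained in its own. So it receives admissible chains too.

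Property (S1) is immediate. For (S2), the peaks before $P$ are excluded by $\mathcal K$. In the inner rounds, $P$ is excluded by $\mathcal N(\{P\})$, and the earlier inner peaks of the phase are excluded by $\mathcal U^{\rm in}$.

For (S3), the diameter of any subfamily of the peaks so far is at most $d_t$. An inner peak belongs to $\mathcal K$ and is not contained in $P$. By Lemmas 2.1, 2.2 and 4.1, the cost on it is at most
$$\bigl(c+2+(a+1)d_t\log n\bigr)+1+\bigl(c+a\,d_t\log n\bigr).$$
On an outer peak the first term alone is a bound. □

Repeating Lemma 4.2 would make both $a$ and the diameter large. The following lemma, which is the key step, resets $a$ to 2. It rests on a simple observation: if two peaks are far apart, no earlier peak can be close to both.

LEMMA 4.3. *Let $(N,R,c,a)$ be achievable, and let $\Delta\ge\log(2N)$ be an integer. Then*
$$\bigl(N,\ \ R+\Delta+b-1,\ \ c+5+a(R+5\Delta+3b)\log n,\ \ 2\bigr)$$
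*is achievable.*

*Proof.* Given the base $h$, put $H=h+R+\Delta$. The new schedule has *top* rounds and *ordinary* rounds. In a top round it selects the first member of the chain of size at least $H$. This member has size at most $H+b-1$. Round 1 is a top round.

After a top round with peak $P$, start a new copy of the given schedule with base $h$, and show the following chains to it. Suppose that the copy selects $X$.

- If $|X\setminus P|<2\Delta+b$, select $X$. This round is ordinary.
- Otherwise discard the copy, continue along the same chain, and make the round a top round. This is possible because $|X|\le h+R<H$.

In the second case the new top peak contains $X$. Hence consecutive top peaks $P^-$ and $P$ satisfy
$$|P\setminus P^-|\ge2\Delta+b.\tag{4.2}$$

For a top peak $P$, let $\mathcal X(P)$ be the family of all earlier peaks $X$ with $|P\setminus X|\ge\Delta$. Lemmas 2.2 and 4.1 give an up-set $\mathcal K(P)\subseteq\mathcal N(\mathcal X(P))$ containing $P$, with
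$$\gamma(\mathcal K(P),Y)\le2+|P\setminus Y|\log n\qquad\text{for all }Y\in\mathcal K(P).\tag{4.3}$$

Let $P$ be the latest top peak and $P^-$ the preceding one. Put $\mathcal H=\mathcal K(P^-)\cap\mathcal K(P)$, omitting the first factor if $P$ is the first peak. In the top round announce $\mathcal H$. In each following ordinary round announce
$$\mathcal H\cap\mathcal N(\{P\})\cap\mathcal U',$$
where $\mathcal U'$ is the announcement of the copy.

As in Lemma 4.2, the copy receives admissible chains, so (S1) holds. The announcement preceding the selection of $P$ was contained in $\mathcal K(P^-)$, so $P\in\mathcal H$. By admissibility, the following ordinary peaks belong to $\mathcal H$ and are not contained in $P$.

For (S2), we show that $\mathcal H$ excludes every peak $X$ earlier than $P$.

- If $X=P^-$, then $X\in\mathcal X(P)$ by (4.2).
- If $X$ occurred between $P^-$ and $P$, then $|X|\le H-\Delta$, so again $X\in\mathcal X(P)$.
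- If $X$ occurred before $P^-$, then (4.2) gives
$$|P^-\setminus X|+|P\setminus X|\ge|P^-\cup P|-|X|\ge(H+2\Delta+b)-(H+b-1)>2\Delta.$$
So $X$ belongs to $\mathcal X(P^-)$ or to $\mathcal X(P)$.

In ordinary rounds, $P$ and the earlier peaks of the copy are excluded by the other two factors. This proves (S2).

For (S3), let $X$ and $X'$ be ordinary peaks of the current copy. Since $|P\setminus X'|=|P|-|X'|+|X'\setminus P|$, we have
$$|X\setminus X'|\le|X\setminus P|+|P|-|X'|+|X'\setminus P|\le R+5\Delta+3b.$$
This bounds the diameter of the copy, so $\mathcal U'$ has cost at most $c+a(R+5\Delta+3b)\log n$ on the current peak. By (4.3) and Lemma 2.1, $\mathcal H$ has cost at most $4+2d_t\log n$ there. In an ordinary round $\mathcal N(\{P\})$ has cost at most 1. Lemma 2.1 now gives (S3). □

LEMMA 4.4. *For every integer $k\ge0$, the quadruple $(N_k,R_k,c_k,2)$ is achievable, where*
$$N_k=2^{2^k},\qquad R_k=2^{k+1}(b+k)-b-1,\qquad c_k=60(k+1)2^k(b+k)\log n.$$

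*Proof.* For $k=0$, select in both rounds the first member of size at least $h$. Announce $\mathcal U_1=2^V$ and $\mathcal U_2=\mathcal N(\{P_1\})$. The costs are at most 1.

For the induction step, apply Lemma 4.2 and then Lemma 4.3, both with $\Delta=2^{k+1}+1$. The resulting schedule has $N_k^2=N_{k+1}$ rounds and coefficient 2. Its second parameter is
$$2R_k+2\Delta+b-1=R_{k+1},$$
and its third parameter is
$$2c_k+8+5(2R_k+6\Delta+3b)\log n.$$
Now
$$2R_k+6\Delta+3b=2^{k+2}(b+k)+12\cdot2^k+b+4\le21\cdot2^k(b+k).$$
So the third parameter is at most $2c_k+113\cdot2^k(b+k)\log n\le c_{k+1}$. □

These lemmas give the main result.

THEOREM 4.1. *Let $n\ge2$ and $b\ge1$ be integers such that*
$$\omega:=\frac{n}{1152\,(b+\log n)\log^2n}\ge1.$$
*For every deterministic first-order rule of width $b$ there is a strongly convex $C^\infty$ function $f$ for which Algorithm 2.1, applied to (3.1) from $x^0=e_0$, makes more than $2^{\omega/2}$ iterations. In particular, every deterministic first-order rule that uses the smallest face needs $2^{\Omega(n/\log^3n)}$ iterations in the worst case.*

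*Proof.* Choose $k\ge0$ with $\omega/2<2^k\le\omega$. Then $k+1\le\log n$, and therefore
$$C:=64(k+1)2^k(b+k)\log n\le n/18.$$
Both $R_k+1$ and $b+1$ are at most $2^{k+1}(b+k)\le C/32\le n/12$. So we may take the schedule of Lemma 4.4 with base $h=n-1-R_k$.

Its peaks have at least $h$ elements, so $d_t\le R_k+1$. By (S3),
$$\gamma(\mathcal U_t,P_t)\le c_k+2(R_k+1)\log n\le C\le n/18.$$
Thus a random subset of $P_t$ belongs to $\mathcal U_t$ with probability at least $2^{-n/18}$.

Hoeffding's inequality [9] states that a sum of $n$ independent fair bits exceeds $n/2+s$, for $s>0$, with probability at most $e^{-2s^2/n}$. So a random subset of $P_t$ has more than $2n/3$ elements with probability at most $e^{-n/18}<2^{-n/18}$. Hence there is a set
$$X_t\in\mathcal U_t,\qquad X_t\subseteq P_t,\qquad|X_t|\le2n/3.$$

The adversary plays as follows. It shows each move $T_i$ to the schedule. If the schedule does not select $T_i$, the reply is $B_i=T_i$. If it selects $T_i$ as $P_t$, the reply is $B_i=X_t\cup\{j\}$ for some $j\in T_i\setminus T_{i-1}$, and a new round begins.

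Within a round, the sets $T_i$ increase strictly, by at most $b$ elements at a time. The first set of a round has size at most $2n/3+1+b\le3n/4$. The first set of round $t+1$ contains $X_t$ and, by (3.2), is not contained in $P_t$. So the sets shown are initial parts of admissible chains. By (S1), the schedule selects a peak before $V$ is reached.

The reply at a peak $P_t=T_i$ is legal. Indeed, every earlier $T_s$ is contained in $T_{i-1}$ or in an earlier peak. The reply is not contained in $T_{i-1}$, because it contains $j$. It is not contained in an earlier peak, because it belongs to the up-set $\mathcal U_t$ and (S2) holds.

Each round contains at least one move, so the adversary survives $N_k>2^{\omega/2}$ moves. Theorem 3.1 completes the proof. □

## 5. A Randomized Rule

This section shows that Theorem 4.1 fails for randomized rules. The method and the order of the bound are due to Kalai [10] and Gärtner [7]; see also [13]. We include a proof because a rule for Algorithm 2.1 may never return to an earlier iterate.

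Assume that $F$ is strictly convex and that $\mathcal F$ is a single face of $D$, as in (3.1). Number the inequalities defining $D$ from 1 to $q$. For a set $I$ of these indices, let $\mathcal F_I$ be the face of $\mathcal F$ on which they are all active. Let $\nu(I)$ be the minimum of $F$ on $\mathcal F_I$, with $\nu(I)=+\infty$ if this face is empty. The first lemma is the optimality test of [21, Lemma 4.2], restricted to one face.

LEMMA 5.1. *Let $z\in\mathcal F_I$ be an iterate and $\tilde z$ an extreme point of $S(z)$. Then $F(z)>\nu(I)$ if and only if some extreme point $\bar z\in\mathcal F_I$ adjacent to $\tilde z$ satisfies $\nabla F(z)^T(\bar z-z)<0$.*

*Proof.* Such a point gives a descent direction within $\mathcal F_I$. Conversely, suppose that there is none. The point $z$ minimizes $F$ on $S(z)$ and lies in its relative interior, so $\nabla F(z)^T(\tilde z-z)=0$. The edges of $\mathcal F_I$ at $\tilde z$ generate a cone containing $\mathcal F_I-\tilde z$. Hence $\nabla F(z)^T(z'-z)\ge0$ for all $z'\in\mathcal F_I$, and $F(z)=\nu(I)$ by convexity. □

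An iteration with such a $\bar z$ and the smallest possible face $G$ stays in $\mathcal F_I$. We call it an *$I$-step*.

For $r$ a power of two, the procedure $\mathrm{Search}_r(I)$ is called at an iterate in $\mathcal F_I$. It returns as soon as the current iterate minimizes $F$ on $\mathcal F_I$, which Lemma 5.1 detects. The procedure $\mathrm{Search}_1(I)$ simply repeats $I$-steps.

ALGORITHM 5.1 ($\mathrm{Search}_{2s}(I)$).

*Step 1.* Draw $\rho$ uniformly from $\{1,\dots,s\}$. Starting with the current iterate, list the constraints outside $I$ in the order in which they are first seen to be active, breaking ties by index. While the list has fewer than $\rho$ entries, run $\mathrm{Search}_s(I)$, abandoning that call whenever the list grows. Let $j^*$ be entry number $\rho$. It is active at the current iterate.

*Step 2.* Run $\mathrm{Search}_{2s}(I\cup\{j^*\})$.

*Step 3.* Make one $I$-step and run $\mathrm{Search}_{2s}(I)$.

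The procedure terminates, since each nested call decreases $r$, enlarges $I$, or follows an iteration.

THEOREM 5.1. *Let $D$ be bounded and defined by $q$ inequalities, let $\mathcal F$ be a face of $D$, and let $F$ be strictly convex and continuously differentiable. Let $r$ be the least power of two with $r\ge q$. From any valid starting point, $\mathrm{Search}_r(\emptyset)$ reaches the minimizer in an expected number of $2^{O(\sqrt q)}$ iterations of Algorithm 2.1.*

*Proof.* Let $r$ first be any power of two. Given a set $J$ of at most $r$ constraints, count the iterations of $\mathrm{Search}_r(I)$ until it returns or reaches an iterate at which a constraint outside $I\cup J$ is active. Active sets do not repeat, so the count is at most $2^r$. Let $\tau(r)$ be the supremum of its expectation over all calls and all $J$, increased to 1 if necessary. Then $\tau(1)\le2$.

Let $r=2s$, and consider a call at the iterate $z$. Call $j\in J\setminus I$ *live* if $\nu(I\cup\{j\})\le F(z)$. Let $\sigma(k)$ be the supremum of the expected count over calls with at most $k$ live constraints, and put $\sigma(-1)=0$.

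Step 1 calls $\mathrm{Search}_s(I)$ at most $s$ times. Each call ends, at the latest, when a constraint outside $I$ and the current list becomes active. This list has fewer than $s$ entries. So Step 1 contributes at most $s\tau(s)$ in expectation.

Imagine Step 1 carried out with $\rho=s$. Let $j_1,\dots,j_{s'}$ be those of its first $s$ entries that are listed at iterates where the counting has not yet stopped. They are live at $z$, so $s'\le k$. The actual Step 1 is an initial part of this imagined run, which is independent of $\rho$. If $\rho>s'$, nothing is counted after Step 1. Otherwise $j^*=j_\rho$.

Every live constraint of the call in Step 2 is live for the original call and differs from $j^*$. So Step 2 contributes at most $\sigma(k-1)$.

Order $j_1,\dots,j_{s'}$ by nonincreasing value of $\nu(I\cup\{j\})$. After the $I$-step in Step 3, the objective value is less than $\nu(I\cup\{j^*\})$. If $j^*$ has position $i$ in this order, at most $k-i$ constraints are then live. Given the imagined run, each position occurs with probability $1/s$. With $E=s\tau(s)+1$, we obtain
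$$\sigma(k)\le E+\sigma(k-1)+\frac1s\sum_{i=0}^{k-1}\sigma(i).$$

Put $\lambda=1+2/\sqrt s\le3$ and $K=2E\sqrt s$. Then $\sigma(k)\le K\lambda^{k+1}$ by induction, because the right-hand side is at most
$$K\lambda^k\left(\frac1{2\sqrt s}+1+\frac\lambda{s(\lambda-1)}\right)\le K\lambda^k\left(1+\frac2{\sqrt s}\right).$$
Taking $k=2s$ gives
$$\tau(2s)\le12\,s^{3/2}e^{4\sqrt s}\,\tau(s).$$
Summing logarithms over the powers of two yields $\log\tau(r)=O(\sqrt r)$. Finally, take $I=\emptyset$ and $J=\{1,\dots,q\}$, so that every iteration is counted. □

Problem (3.1) has $q=n+4$. The randomized rule has width one there and needs $2^{O(\sqrt n)}$ expected iterations for every smooth strongly convex $f$.

## 6. Conclusions

With smallest faces and deterministic first-order rules, the face count behind the convergence theorem of [21] is tight up to a factor $O(\log^3n)$ in the exponent. This holds already when the feasible set is a simplex, so the long runs are caused neither by nonconvexity nor by degeneracy. Allowing the face to gain $n^{1-\delta}$ dimensions per iteration, for fixed $0<\delta<1$, still leaves a superpolynomial lower bound. Randomization reduces the exponent to $O(\sqrt n)$.

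The lower bound concerns exact termination, and its constants make it an asymptotic statement. It does not cover quadratic or well-conditioned objectives. Nor does it cover methods that return to earlier iterates or solve additional trial subproblems exactly. We do not know whether the exponent $n/\log^3n$ can be raised to a constant multiple of $n$.

## References

1. Bach, E., Disser, Y., Huiberts, S. and Mosis, N. (2025), An unconditional lower bound for the active-set method in almost-linear programming, arXiv:2507.16648.
2. Basu, A., Jiang, H., Kerger, P. and Molinaro, M. (2023), Information complexity of mixed-integer convex optimization, in *Integer Programming and Combinatorial Optimization (IPCO 2023)*, Springer.
3. De Loera, J.A., Haddock, J. and Rademacher, L. (2020), The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential, *SIAM Journal on Computing* 49: 138–169.
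4. Disser, Y., Loho, G., Maat, M. and Mosis, N. (2025), Lower bounds for ranking-based pivot rules, arXiv:2512.16684.
5. Disser, Y. and Mosis, N. (2025), An unconditional lower bound for the active-set method on the hypercube, arXiv:2502.18019.
6. Disser, Y. and Mosis, N. (2026), Wolfe's minimum-norm-point method generalizes the simplex method, arXiv:2611.12680.
7. Gärtner, B. (1995), A subexponential algorithm for abstract optimization problems, *SIAM Journal on Computing* 24: 1018–1035.
8. Harris, T.E. (1960), A lower bound for the critical probability in a certain percolation process, *Proceedings of the Cambridge Philosophical Society* 56: 13–20.
9. Hoeffding, W. (1963), Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association* 58: 13–30.
10. Kalai, G. (1992), A subexponential randomized simplex algorithm, in *Proceedings of the 24th ACM Symposium on Theory of Computing* (pp. 475–482).
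11. Kleitman, D.J. (1966), Families of non-disjoint subsets, *Journal of Combinatorial Theory* 1: 153–155.
12. Luo, Z.Q., Pang, J.S. and Ralph, D. (1996), *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, Cambridge.
13. Matoušek, J., Sharir, M. and Welzl, E. (1996), A subexponential bound for linear programming, *Algorithmica* 16: 498–516.
14. Nemirovsky, A.S. and Yudin, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.
15. Razborov, A.A. (1985), Lower bounds on the monotone complexity of some Boolean functions, *Soviet Mathematics Doklady* 31: 354–357.
16. Rossman, B. (2014), The monotone complexity of $k$-clique on random graphs, *SIAM Journal on Computing* 43: 256–279.
17. Schurr, I. and Szabó, T. (2004), Finding the sink takes some time: An almost quadratic lower bound for finding the sink of unique sink oriented cubes, *Discrete & Computational Geometry* 31: 627–642.
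18. Thomas, A. (2017), Exponential lower bounds for history-based simplex pivot rules on abstract cubes, arXiv:1706.09380.
19. Vicente, L.N., Savard, G. and Júdice, J. (1994), Descent approaches for quadratic bilevel programming, *Journal of Optimization Theory and Applications* 81: 379–399.
20. Wolfe, P. (1976), Finding the nearest point in a polytope, *Mathematical Programming* 11: 128–149.
21. Zhang, J. and Liu, G. (2001), A new extreme point algorithm and its application in PSQP algorithms for solving mathematical programs with linear complementarity constraints, *Journal of Global Optimization* 19: 345–361.
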